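\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Wh}{\widehat{\mathcal{W}}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\dist}{dist}

\title{Boosted Sparse Tensor Regression:\\ Tracing Local Minimizers at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
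The stagewise algorithm SURF of He, Chen, Xu, Zhou and Wang computes a regularization path for sparse unit-rank tensor regression. Their main theorem states, without a rate, that the path approaches coordinate-wise minima as the step size $\epsilon$ vanishes. We show that this can fail for the algorithm as printed. We then repair the backward step, add a curvature test, and prove a stronger theorem. For every data set, the optimality conditions hold along the whole path up to an explicit, dimension-free $O(\epsilon)$ error, and the path takes $\Theta(1/\epsilon)$ steps, where the usual descent argument gives $O(1/\epsilon^2)$. For almost every data set, the path follows \emph{strict local minimizers} and reproduces their signs exactly, outside a set of tuning parameters of measure $O(\epsilon)$. Its integrated error is $O(\epsilon)$, which is the best possible order for its number of steps. No restricted convexity or statistical model is assumed.
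\end{abstract}

\section{Introduction}

A penalized regression such as the LASSO \cite{tib96} defines one estimator for each value of a tuning parameter $\lambda$, and choosing among them requires the whole solution path. When the predictors are tensors, one usually also constrains the rank of the coefficient \cite{zhou13}. He et al.\ \cite{he18} build the coefficient from sparse unit-rank terms, each obtained from a problem of the form
\begin{equation}\label{eq:problem}
\min_{\operatorname{rank}(\W)\le1}\ \Gamma(\W;\lambda)=J(\W)+\lambda\|\W\|_1,\qquad
J(\W)=\frac1M\sum_{m=1}^M\big(y^m-\langle\mathcal X^m,\W\rangle\big)^2+\alpha\|\W\|_F^2 .
\end{equation}
Their algorithm, SURF, changes one factor entry at a time by $\pm\epsilon$ and lowers $\lambda$ when no proposed move gains a tolerance $\xi$. Their Theorem~1 asserts that the iterates at which $\lambda$ is lowered approach coordinate-wise minima as $\epsilon,\xi\to0$. It gives no rate and no bound on the number of steps, and a coordinate-wise minimum may be a saddle point.

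The forward--backward scheme is due to Zhao and Yu \cite{zhao07}, who proved convergence to the LASSO path for strongly convex losses when $\xi=o(\epsilon)$. A general convex framework is given in \cite{tib15}. Shi et al.\ \cite{shi18} obtained approximately stationary points for smooth nonconvex losses of a vector parameter. The closest successor of SURF is the stagewise method of Chen et al.\ \cite{chen22} for unit-rank matrices. As far as we know, its algorithmic guarantee is also asymptotic and coordinate-wise. Wang et al.\ \cite{wang14} proved rates for a different nonconvex path-following method under sparse eigenvalue conditions. The recent stagewise method of \cite{fu26} for concave penalties leaves convergence to stationary points open.

In this paper, we first exhibit data on which SURF converges to a point that is not a coordinate-wise minimum, so some change to the algorithm is unavoidable. We then analyze a variant, SURF+. With the tolerance $\xi=\epsilon^2/2$ used in \cite{he18}, Theorem~\ref{thm:main} gives three improvements.
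\begin{enumerate}
\item \emph{A rate.} The stationarity error is at most $(\alpha+3/2)\epsilon$ for all data. For almost all data, the error in the coefficients, integrated over $\lambda$, is $O(\epsilon)$.
\item \emph{The exact order of the running time.} The path takes $\Theta(1/\epsilon)$ steps for all data, even if it jumps or passes through degenerate stationary points.
\item \emph{A stronger limit.} For almost all data, the points being approximated are strict local minimizers of \eqref{eq:problem}, and their signs are recovered exactly.
\end{enumerate}
The first two need only the repaired backward step. We know of no earlier result of the second or third kind for a stagewise method on a nonconvex problem.

Several of our tools come from elsewhere. Shortened backward steps, and the way we count them, follow the drop steps of Frank--Wolfe methods \cite{lj15}. Trying both signs of a negative curvature direction to exploit higher-order smoothness appears in \cite{carmon17,yu18}. Our step count for one fixed $\lambda$ adapts the talweg argument for the length of gradient trajectories \cite{bolte10,dk21,josz23}. The description of generic stationary sets by transversality is classical in parametric optimization \cite{jjt86}.

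\section{Preliminaries on Tensors}

Tensors in $\mathbb R^{I_1\times\cdots\times I_N}$ are written in calligraphic letters and have $I=\prod_nI_n$ \emph{entries}, indexed by $j=(j_1,\dots,j_N)$. Inner products, norms and signs are entrywise, and $\circ$ is the outer product. The tensor $\mathcal E_j$ has a one at entry $j$ and zeros elsewhere.

\begin{definition}[Factors and Coordinates]
Write a unit-rank tensor as $\W=\sigma\,\bw^{(1)}\circ\cdots\circ\bw^{(N)}$ with $\|\bw^{(n)}\|_1=1$, so that $\sigma=\|\W\|_1$. A \emph{coordinate} is a pair $a=(n,i)$, with value $w_a=w^{(n)}_i$. It is \emph{active} if $w_a\ne0$.
\end{definition}

\begin{definition}[Coordinate Direction]
For $a=(n,i)$, the tensor $\D_a$ is $\bw^{(1)}\circ\cdots\circ\bw^{(N)}$ with the $n$th factor replaced by the $i$th unit vector.
\end{definition}

Thus $\|\D_a\|_1=1$, the tensor $\W+t\D_a$ has rank at most one, and $\|\W+t\D_a\|_1=\sigma+|\sigma w_a+t|-|\sigma w_a|$. The signs of the factors may be chosen arbitrarily, subject to their product being $\W$.

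\section{Sparse Unit-Rank Tensor Regression}

\subsection{Model Formulation}

Let $\bx_j=(\mathcal X^m_j)_{m=1}^M$. As in \cite{he18}, we take $\alpha>0$ and standardize the data: $\mathbf y$ and all $\bx_j$ are centered, and $\|\bx_j\|_2^2=M$. ``Almost every'' refers to the product of surface measure for each $\bx_j$ and Lebesgue measure for the centered $\mathbf y$. Such a statement holds with probability one if the raw data have a joint density.

Put $h=1+\alpha$, $\B=-\nabla J(0)$ and $\lmax=\|\B\|_\infty$. We assume $\lmax>0$. Then
\begin{equation}\label{eq:quad}
J(\W+\V)=J(\W)+\langle\nabla J(\W),\V\rangle+q(\V),
\end{equation}
where the matrix of the quadratic form $q$ has diagonal $h$ and all entries in $[-h,h]$. In particular, $\alpha\|\V\|_1^2/I\le q(\V)\le h\|\V\|_1^2$.

With $g_a=\langle\nabla J(\W),\D_a\rangle$, define the \emph{residual}
\[
\res(\W,\lambda)=\max\Big\{\max_{w_a\ne0}|g_a+\lambda\sgn w_a|,\ \max_{w_a=0}(|g_a|-\lambda)_+\Big\}.
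\]
A \emph{coordinate-wise minimum} is a point at which each vector $\sigma\bw^{(n)}$ minimizes $\Gamma$ with the other factors fixed. These subproblems are convex, so $\res=0$ implies coordinate-wise minimality, and the converse holds when $\W\ne0$. Local minimizers are always taken relative to the set of all tensors of rank at most one.

\subsection{Blocked Backward Steps in the Original SURF}

Let $j^*$ maximize $|\B_j|$. Algorithm~1 of \cite{he18} starts from
\begin{equation}\label{eq:init}
\W_0=\epsilon\sgn(\B_{j^*})\,\mathcal E_{j^*},\qquad \lambda_0=\lmax-h\epsilon .
\end{equation}
Among the backward moves $-\epsilon\sgn(w_a)\D_a$ with $a$ active, it selects the one with the least $J$, and accepts it if $\Gamma(\cdot\,;\lambda_t)$ drops by at least $\xi$. Otherwise it takes the move $\pm\epsilon\D_a$ with the least $J$ and sets
\[
\lambda_{t+1}=\min\Big\{\lambda_t,\ \frac{J(\W_t)-J(\W_{t+1})-\xi}{\|\W_{t+1}\|_1-\|\W_t\|_1}\Big\}.
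\]
For vectors, all coefficients stay in $\epsilon\mathbb Z$. For tensors, a step in one mode rescales the numbers $\sigma w_a$ in the other modes, so a backward move can overshoot zero. That move may be selected and rejected again and again, which blocks all other backward moves.

\begin{proposition}\label{prop:counter}
There are standardized data with $3\times2$ predictors, $M=7$ and $\alpha=1/20$, and a sequence $\epsilon\to0$, with the following property. Algorithm~1 of \cite{he18} with $\xi=\epsilon^2/2$ has iterates $\W_t$ with $\lambda_{t+1}<\lambda_t$ whose limit is not a coordinate-wise minimum for any $\lambda$.
\end{proposition}

\section{Stagewise Factorization with Clipping and Curvature (SURF+)}

Algorithm~\ref{alg:main} makes two changes. First, a backward move stops at zero, and backward moves are compared by their gain per unit length. This is the original rule whenever all active $\sigma|w_a|$ are at least $\epsilon$. Moves toward zero are left entirely to the backward step.

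Second, the algorithm tests for negative curvature before it lowers $\lambda$. For a vector $\bv$ indexed by the active coordinates, let $\W[\bv]$ be obtained by multiplying each $w_a$ by $1+v_a$. Let $\G$ equal $\nabla J(\W)+\lambda\sgn\W$ on the support of $\W$ and zero elsewhere. Define
\begin{equation}\label{eq:HP}
\mathbf H=\nabla^2_{\bv}\Gamma(\W[\bv];\lambda)\big|_{\bv=0},\qquad
\mathbf P=\operatorname{diag}\big(4N\sqrt{L\xi}\,|w_a|+5\xi\big),\qquad
L=\sigma\|\G\|_\infty+h\sigma^2+\xi .
\end{equation}
The first term of $\mathbf P$ controls the Taylor remainder, and the second prevents sign changes.

\begin{algorithm}[ht]
\caption{SURF+ (ties are broken arbitrarily)}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Step size $0<\epsilon<\lmax/h$ and tolerance $\xi>0$.
\ENSURE A piecewise constant path $\Wh(\lambda)$, $\lambda>0$.
\STATE Set $(\W,\lambda)=(\W_0,\lambda_0)$ as in \eqref{eq:init}, and set $\Wh=0$ on $(\lambda_0,\infty)$.
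\LOOP
\STATE For each active $a$, put $\ell_a=\min\{\epsilon,\sigma|w_a|\}$ and $\W_a^-=\W-\ell_a\sgn(w_a)\D_a$.
\IF{$\min_a\,[\Gamma(\W_a^-;\lambda)-\Gamma(\W;\lambda)]/\ell_a\le-\xi/\epsilon$}
\STATE \emph{Backward step}: move to a minimizing $\W_a^-$.
\ELSE
\STATE Let $\W^+$ minimize $J$ over $\W+s\epsilon\D_a$ with $s=\pm1$, $sw_a\ge0$. Put $\lambda^+=[J(\W)-J(\W^+)-\xi]/\epsilon$.
\IF{$\lambda^+<\lambda$ and $\mathbf H+\mathbf P\not\succeq0$}
\STATE \emph{Curvature step}: take $\bv$ with $\bv^{\rm T}(\mathbf H+\mathbf P)\bv<0$ and $\bv^{\rm T}\mathbf P\bv=4\xi$. Move to whichever of $\W[\pm\bv]$ has the smaller $\Gamma$.
\ELSE
\STATE \emph{Slide}, only if $\lambda^+<\lambda$: set $\Wh=\W$ on $(\max\{\lambda^+,0\},\lambda]$, set $\lambda=\lambda^+$, and stop if $\lambda\le0$.
\STATE \emph{Forward step}: move to $\W^+$.
\ENDIF
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\textbf{Computational Analysis.} The forward and backward rules use the same quantities $g_a$ and $q(\D_a)$ as SURF. The curvature test involves only the support of $\W$. With $k$ active coordinates and $\|\W\|_0$ nonzero entries, it costs $O\big((M+N)N\|\W\|_0+Mk^2+k^3\big)$ operations.

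\section{Convergence Analysis}

All proofs are in Appendix~A. The accuracy is governed by
\[
\delta=h\epsilon+\xi/\epsilon .
\]
We assume $\delta\le1$, and note that $4h\xi\le\delta^2$. The positive constants $C$ and $c$ may change from line to line. They depend on the data and on $\alpha$, but not on $\epsilon$, $\xi$, $\lambda$ or tie-breaking.

We call the current value of $\Gamma(\W;\lambda)$ the \emph{energy}. A backward step with $\ell_a<\epsilon$ is \emph{clipped}, and every other step of the loop is \emph{full}. A \emph{stage} consists of all steps of the loop taken at one value of $\lambda$. Let $T$ be the total number of steps, including the initial one. The first two lemmas describe single steps, and the next two count them.

\begin{lemma}\label{lem:descent}
Every full step lowers the energy by at least $\xi$. The energy never exceeds $J(0)$, and $0<\|\W\|_1\le\bar\sigma:=\sqrt{IJ(0)/\alpha}$ throughout. There are no more clipped steps than forward steps, and $T\le1+2J(0)/\xi$.
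\end{lemma}

\begin{lemma}\label{lem:res}
We have $\res\le\delta$ throughout every slide, including its endpoints, and at the start of every curvature step. A slide lowers $\lambda$ by at most $2\delta$. A forward step from $(\W,\lambda)$ lowers the energy by at least $(\xi/\delta)\res(\W,\lambda)$.
\end{lemma}

\begin{lemma}\label{lem:stage}
Each stage contains at most $C\delta/\xi$ full steps.
\end{lemma}

\begin{lemma}\label{lem:total}
All stages together contain at most $C\delta/\xi$ full steps.
\end{lemma}

To study the limit we use charts. Fix an entry $j$. A unit-rank tensor with $\W_j\ne0$ can be written uniquely as $\mathcal U(\bu)=\bu^{(1)}\circ\cdots\circ\bu^{(N)}$ with $u^{(n)}_{j_n}=1$ for $n\ge2$. The remaining coordinates are called \emph{free}. Choose signs $s_a=\pm1$, equal to $+1$ on the non-free coordinates, and put
\[
F(\bu,\lambda)=J(\mathcal U(\bu))+\lambda\prod_n\langle\mathbf s^{(n)},\bu^{(n)}\rangle,\qquad z_a=\partial F/\partial u_a .
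\]
On the orthant where all $s_au_a\ge0$, we have $F=\Gamma$ and
\begin{equation}\label{eq:z}
z_a=(g_a+\lambda s_a)\prod_{l\ne n}\|\bu^{(l)}\|_1\qquad\text{for }a=(n,i).
\end{equation}
For a set $S\ni(1,j_1)$ of free coordinates, let $U_S$ consist of the $\bu$ with $s_au_a>0$ on $S$ and $u_a=0$ on the other free coordinates.

\begin{definition}[Regular Data]
The data are \emph{regular} if $j^*$ is unique and the following holds for all $j$, $\mathbf s$, $S$, and all sets $S'\supseteq S$ of free coordinates. The maps $\bz_{S'}:U_S\times(0,\infty)\to\mathbb R^{S'}$ and $\bz_{S'}(\cdot,0):U_S\to\mathbb R^{S'}$ have surjective derivative at each of their zeros.
\end{definition}

Regularity allows several local minimizers, saddle points, and branches of minimizers that end abruptly.

\begin{lemma}\label{lem:generic}
If $M\ge3$, almost every data set is regular.
\end{lemma}

\begin{lemma}\label{lem:start}
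Suppose $j^*$ is unique. There is $\lambda_1\in(0,\lmax)$ such that, for $\lambda\in[\lambda_1,\lmax)$, the only local minimizer of \eqref{eq:problem} is the strict global minimizer
\[
\W^*(\lambda)=\frac{\lmax-\lambda}{2h}\sgn(\B_{j^*})\,\mathcal E_{j^*}.
\]
For small $\delta$ and $\lambda\in[\lambda_1,\lambda_0]$, the tensor $\Wh(\lambda)$ has the signs of $\W^*(\lambda)$ and is within $\delta/(2h)$ of it. For small $\delta$ and $\lambda\le\lambda_1$, we have $\|\Wh(\lambda)\|_1\ge c$.
\end{lemma}

These lemmas lead to the main result.

\begin{theorem}\label{thm:main}
The output of SURF+ has the following properties.
\begin{enumerate}
\item[(a)] For every data set and every $\lambda\in(0,\lambda_0]$,
\[
\res(\Wh(\lambda),\lambda)\le\delta .
\]
Moreover, for some $\beta>0$ depending only on the data and $\alpha$, the corresponding $(\sigma,\{\bw^{(n)}\},\lambda)$ is within $C\delta^\beta$ of a coordinate-wise minimum paired with its tuning parameter.
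\item[(b)] For every data set, $\lambda_0/(2\delta)\le T\le C\delta/\xi$.
\item[(c)] Let the data be regular, as almost all data are when $M\ge3$. There are a finite set $\Lambda$ and $\gamma\in[0,1)$ such that the following hold for all small $\delta$ and all $\lambda\in(0,\lambda_0]$.
\begin{enumerate}
\item[(i)] There is a coordinate-wise minimum $\V$ for some parameter $\mu\ge0$ with $\sgn\V=\sgn\Wh(\lambda)$ and $\|\Wh(\lambda)-\V\|_1+|\lambda-\mu|\le C\delta$.
\item[(ii)] If $\dist(\lambda,\Lambda)\ge C\delta$, then \eqref{eq:problem} has a \emph{strict local minimizer} $\W^*$ at this same $\lambda$ with
\[
\sgn\W^*=\sgn\Wh(\lambda),\qquad \|\Wh(\lambda)-\W^*\|_1\le C\delta\,\dist(\lambda,\Lambda)^{-\gamma}.
\]
\end{enumerate}
Consequently, if $\mathcal M(\lambda)$ is the set of local minimizers of \eqref{eq:problem}, then
\begin{equation}\label{eq:L1}
\int_0^{\lmax}\dist\big(\Wh(\lambda),\mathcal M(\lambda)\big)\,d\lambda\le C\delta .
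\end{equation}
\end{enumerate}
If the curvature step is omitted, all statements remain true with coordinate-wise minima in place of (strict) local minimizers.
\end{theorem}

For $\xi=\epsilon^2/2$ we have $\delta=(\alpha+3/2)\epsilon$. Hence $T=\Theta(1/\epsilon)$ as $\epsilon\to0$, and the error \eqref{eq:L1} is $O(1/T)$.

\section{Examples and Limitations}

\textbf{The dependence on $\epsilon$ and $\xi$ is exact.} With a single predictor, a slide at $\sigma$ ends at $\lambda^+=\lmax-2h\sigma-\delta$. As $\lambda\downarrow\lambda^+>0$, the residual tends to $\delta$ and the distance to the solution tends to $\delta/(2h)$. In particular, the condition $\xi=o(\epsilon)$ of \cite{zhao07} is necessary for convergence.

\textbf{The rate $1/T$ is optimal on every regular data set.} By Lemma~\ref{lem:start}, on $[\lambda_1,\lmax)$ the set $\mathcal M(\lambda)$ is one point moving along a line at speed $1/(2h)$. On an interval of length $l$, a constant has integrated error at least $l^2/(8h)$. So any path with $T$ constant pieces has integrated error at least $(\lmax-\lambda_1)^2/(8hT)$.

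\textbf{Local minimality is a stronger property, even generically.} Take orthogonal $2\times2$ predictors. Let $\B$ have distinct positive singular values and singular vectors with no zero entry. At $\lambda=0$, the second singular component of $\B/(2h)$ is both a coordinate-wise minimum and a nondegenerate saddle point. By the implicit function theorem, it persists for small $\lambda$ and all nearby data.

\textbf{Limitations.} The constants $C$ are not explicit and may grow quickly with the dimensions. We do not claim global optimality, or that the local minimizer selected after a jump is the same for all $\epsilon$. We do not know whether the curvature step is necessary for (c)(ii). We report no numerical experiments.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:descent}}

A full backward step gains at least $\xi$ by its acceptance rule. A forward step is always taken with $\lambda\le\lambda^+$, and it gains
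\begin{equation}\label{eq:gain}
J(\W)-J(\W^+)-\lambda\epsilon=\xi+\epsilon(\lambda^+-\lambda)\ge\xi .
\end{equation}

Consider a curvature step. From $\bv^{\rm T}\mathbf P\bv=4\xi$ we get $v_a^2\le4/5$, so $\W[\pm\bv]$ has the signs of $\W$. Put $\rho=\sum_a|w_av_a|$. By Cauchy--Schwarz,
\[
\rho^2\le N\sum_a|w_a|v_a^2\le\sqrt{\xi/L}\le1 .
\]
Write $\W[\bv]-\W=\sum_{k\ge1}\V_k$ with $\V_k$ homogeneous of degree $k$ in $\bv$. Then $\|\V_k\|_1\le\sigma\rho^k/k!$. Let $\V_{\rm ev}$ and $\V_{\rm od}$ be the sums over even and odd $k$. By \eqref{eq:quad},
\[
\tfrac12\big[\Gamma(\W[\bv];\lambda)+\Gamma(\W[-\bv];\lambda)\big]-\Gamma(\W;\lambda)=\langle\G,\V_{\rm ev}\rangle+q(\V_{\rm ev})+q(\V_{\rm od}).
\]
The part of degree two is $\langle\G,\V_2\rangle+q(\V_1)=\frac12\bv^{\rm T}\mathbf H\bv<-2\xi$. The rest is at most
\[
\sigma\|\G\|_\infty\big[\cosh\rho-1-\rho^2/2\big]+h\sigma^2\big[(\cosh\rho-1)^2+\sinh^2\rho-\rho^2\big].
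\]
Each bracket is a power series with nonnegative coefficients that starts at $\rho^4$ and is less than $1$ at $\rho=1$. So the rest is at most $L\rho^4\le\xi$, and the better sign gains at least $\xi$.

The initial energy is $J(0)$, and every step or slide lowers it strictly. Hence no iterate is zero, and $\alpha\|\W\|_1^2/I\le J(\W)\le J(0)$. The energy is nonnegative while $\lambda\ge0$, so there are at most $J(0)/\xi$ full steps.

Each clipped step deactivates a coordinate, and only forward steps activate coordinates, one at a time. The number of active coordinates starts at $N$ and is never below $N$. This bounds the number of clipped steps, and hence $T$. \qed

\subsection{Proof of Lemma~\ref{lem:res}}

Suppose the backward test fails at $(\W,\lambda)$. By \eqref{eq:quad}, each active $a$ satisfies
\[
g_a\sgn w_a+\lambda<\ell_aq(\D_a)+\xi/\epsilon\le\delta .
\]
By the definition of $\lambda^+$, we have $-sg_a\le\lambda^++\delta$ whenever $s=\pm1$ and $sw_a\ge0$. Together these give
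\begin{equation}\label{eq:resbound}
\res(\W,\lambda')\le\delta+(\lambda^+-\lambda')_+\qquad\text{for all }\lambda'\le\lambda .
\end{equation}
If $\lambda^+<\lambda$, then $\res\le\delta$ on $[\lambda^+,\lambda]$, which is the first claim. Applying this to one active coordinate at both endpoints gives $\lambda-\lambda^+\le2\delta$. The last claim follows from \eqref{eq:gain}, \eqref{eq:resbound} and $\epsilon\ge\xi/\delta$. \qed

\subsection{Proofs of Lemmas~\ref{lem:stage} and~\ref{lem:total}}

We use the following standard facts. The first three are consequences of definable choice and $C^1$ cell decomposition \cite[Chapters 3, 6, 7]{vdd}. The last is the {\L}ojasiewicz inequality \cite[Corollary 2.6.7]{bcr}. ``Boundedly many'' means uniformly over the family.
\begin{enumerate}
\item[(S1)] A semialgebraic family of nonempty sets has a semialgebraic selection.
\item[(S2)] In a semialgebraic family, each subset of $\mathbb R$ has boundedly many components. The domain of each curve splits into boundedly many points and open intervals on which every component of the curve is $C^1$, monotone and of constant sign. In particular, uniformly bounded curves $p$ have uniformly bounded $\int\|\dot p\|_1$.
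\item[(S3)] For a semialgebraic family of compact planar sets, the first axis splits into boundedly many points and open intervals. Over each interval, the set is a union of boundedly many disjoint \emph{bands} $\{f_1(\lambda)\le E\le f_2(\lambda)\}$ with continuous $f_1\le f_2$. The bands form finitely many semialgebraic families.
\item[(S4)] If $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set and $f_2$ vanishes wherever $f_1$ does, then $|f_2|\le C|f_1|^\beta$ for some $\beta>0$.
\end{enumerate}

Let $\Theta$ be the compact set of $p=(\sigma,\{\bw^{(n)}\})$ with $0\le\sigma\le\bar\sigma$ and $\|\bw^{(n)}\|_1=1$. We regard $\Gamma$ and $\res$ as semialgebraic functions on $\Theta\times[0,\lmax]$. The residual is bounded. It is lower semicontinuous because $|g_a\pm\lambda|\ge(|g_a|-\lambda)_+$.

Along a $C^1$ curve $(p,\lambda)$ on which each $w_a$ has constant sign, we have $\sum_a\dot w_a\sgn w_a=0$. Writing $\tilde g_a=g_a+\lambda\sgn w_a$, we obtain
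\[
\dot\Gamma-\sigma\dot\lambda=\dot\sigma\sum_iw^{(1)}_i\tilde g_{(1,i)}+\sigma\sum_a\dot w_a\tilde g_a .
\]
Only active coordinates contribute, so
\begin{equation}\label{eq:chain}
|\dot\Gamma-\sigma\dot\lambda|\le C\res(p,\lambda)\,\|\dot p\|_1 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
For $E$ in the range of $\Gamma(\cdot\,;\lambda)$ on $\Theta$, let
\[
m_\lambda(E)=\min\{\res(p,\lambda):\ p\in\Theta,\ \Gamma(p;\lambda)=E\},
\]
and select a minimizer $p_\lambda(E)$ by (S1). By \eqref{eq:chain}, $1\le Cm_\lambda(E)\|\partial_Ep_\lambda(E)\|_1$ for all but finitely many $E$. By (S2), uniformly in $\lambda$,
\begin{equation}\label{eq:talweg}
\int\frac{dE}{m_\lambda(E)}\le C .
\end{equation}
Put $Y_0=\{m_\lambda\le\delta\}$ and $Y_k=\{2^{k-1}\delta<m_\lambda\le2^k\delta\}$ for $k\ge1$. Each of these sets has boundedly many components, and at most $C\log(2/\delta)$ of them are nonempty. By \eqref{eq:talweg}, the measure of $Y_0$ satisfies
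\begin{equation}\label{eq:width}
|Y_0|\le C\delta .
\end{equation}
Note that $\delta/\xi\ge\max\{1/\epsilon,4/\delta\}$. We classify the full steps of the stage by their starting energy.

\emph{Steps starting in $Y_0$.} Their starting energies are at least $\xi$ apart, so there are at most $C+|Y_0|/\xi\le C\delta/\xi$ of them. By Lemma~\ref{lem:res}, they include all curvature steps.

\emph{Forward steps starting in $Y_k$, $k\ge1$.} Each gains at least $2^{k-1}\xi$ by Lemma~\ref{lem:res}. Their number is therefore at most
\[
C+\frac{|Y_k|}{2^{k-1}\xi}\le C+\frac{2\delta}{\xi}\int_{Y_k}\frac{dE}{m_\lambda(E)} .
\]
By \eqref{eq:talweg}, the sum over nonempty $Y_k$ is at most $C\log(2/\delta)+C\delta/\xi\le C\delta/\xi$.

\emph{Backward steps starting outside $Y_0$.} Since the energy decreases, the steps starting outside $Y_0$ form boundedly many runs of consecutive steps. Within a run, $\sigma$ rises only at forward steps, by $\epsilon$, and it falls by $\epsilon$ at each full backward step. So full backward steps outnumber forward steps by at most $\bar\sigma/\epsilon\le C\delta/\xi$ in each run.
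\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:total}]
We show that, apart from boundedly many stages, all steps together lower the energy by only $C\delta$. Apply (S3) to the family of compact sets
\[
Z_\delta=\{(\lambda,\Gamma(p;\lambda)):\ p\in\Theta,\ 0\le\lambda\le\lmax,\ \res(p,\lambda)\le\delta\},\qquad0<\delta\le1 .
\]
The fiber over $\lambda$ is $Y_0$, so each band has height at most $C\delta$ by \eqref{eq:width}.

For each band and each $\lambda$, the points $p$ with $\res(p,\lambda)\le\delta$ and energy in that band form a nonempty compact set. By (S1), select one such point $p(\lambda)$ whose scale $\sigma(\lambda)$ is \emph{smallest}. By (S2), we can add boundedly many break points so that all these curves are $C^1$ with constant signs on each interval. Put $e(\lambda)=\Gamma(p(\lambda);\lambda)$. For $\lambda''\le\lambda'$ in one interval, \eqref{eq:chain} and (S2) give
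\begin{equation}\label{eq:compare}
e(\lambda')-e(\lambda'')\le\int_{\lambda''}^{\lambda'}\sigma(\lambda)\,d\lambda+C\delta .
\end{equation}

Now follow the point $(\lambda,\text{energy})$ during the algorithm. During a slide it moves continuously in $Z_\delta$, by Lemma~\ref{lem:res}. It therefore stays in one band as long as $\lambda$ stays in one interval. Every stage except the first leads from the end of one slide to the start of the next, and it cannot lead to a higher band.

Call a stage \emph{exceptional} if it is the first one, occurs at a break point, or changes the band. There are boundedly many exceptional stages. By Lemma~\ref{lem:stage}, they contain at most $C\delta/\xi$ full steps in total.

The other stages form boundedly many groups of consecutive stages, each group belonging to one interval and one band. Suppose a group starts at $(\lambda',E')$ and ends at $(\lambda'',E'')$. The slides in between lower the energy by $\int_{\lambda''}^{\lambda'}\|\Wh(\lambda)\|_1\,d\lambda$. By the choice of $p(\lambda)$, we have $\|\Wh(\lambda)\|_1\ge\sigma(\lambda)$ on these slides. So the steps of the group lower the energy by at most
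\[
E'-E''-\int_{\lambda''}^{\lambda'}\sigma(\lambda)\,d\lambda\ \le\ |E'-e(\lambda')|+|E''-e(\lambda'')|+C\delta\ \le\ C\delta ,
\]
using \eqref{eq:compare} and the height of the band. Each full step gains at least $\xi$, so the group contains at most $C\delta/\xi$ of them.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:generic}}

Since $M\ge3$, the data with two parallel columns $\bx_j$ form a closed null set, which we discard. For the remaining designs, ties among the $|\bx_j^{\rm T}\mathbf y|$ occur only for a null set of $\mathbf y$.

There are finitely many maps to consider. By the parametric transversality theorem \cite[Chapter 2]{gp}, if zero is a regular value of a smooth map of variables and parameters jointly, then it is a regular value for almost every fixed parameter. It is therefore enough to show that, at any zero of $\bz_{S'}$ with $\lambda\ge0$, the derivative with respect to the data is surjective.

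Let $\W=\mathcal U(\bu)$ and $\mathbf e=\mathbf y-\sum_j\W_j\bx_j$, so that $\nabla J(\W)_j=2\alpha\W_j-(2/M)\bx_j^{\rm T}\mathbf e$. At a zero,
\[
0=\sum_iu^{(1)}_iz_{(1,i)}=\langle\nabla J(\W),\W\rangle+\lambda\|\W\|_1 .
\]
This forces $\mathbf e\ne0$, since otherwise the right side is positive.

Keep $\W$ fixed and parametrize the data by $(\{\bx_j\},\mathbf e)$. Moving $\bx_j$ on its sphere changes only the $j$th entry of $\nabla J(\W)$, and can do so at a nonzero rate unless $\bx_j$ is parallel to $\mathbf e$. At most one column is parallel to $\mathbf e$, and rescaling $\mathbf e$ changes its entry at a nonzero rate. Thus the derivative of $\nabla J(\W)$ with respect to the data is surjective.

Finally, $z_a=\langle\nabla J(\W)+\lambda\,\mathbf s^{(1)}\circ\cdots\circ\mathbf s^{(N)},\partial\mathcal U/\partial u_a\rangle$. The tensors $\partial\mathcal U/\partial u_a$ for free $a$ are linearly independent, because $\bu$ can be recovered smoothly from entries of $\mathcal U(\bu)$ and their ratios. Surjectivity for $\bz_{S'}$ follows. \qed

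\subsection{Proof of Lemma~\ref{lem:start}}

Put $\lambda_1=\lmax-\eta$ for a small $\eta>0$, and let $\lambda\in[\lambda_1,\lmax)$. Suppose that $\W\ne0$ has unit rank, $\Gamma(\W;\lambda)\le J(0)$ and $\res(\W,\lambda)\le\delta$. Then
\[
\alpha\sigma^2/I\le q(\W)\le\langle\B,\W\rangle-\lambda\sigma\le\eta\sigma ,
\]
so $\|\nabla J(\W)+\B\|_\infty\le2h\sigma\le2hI\eta/\alpha$. Since $j^*$ is unique, for small $\eta$ and $\delta$ all other entries of $\nabla J(\W)$ have modulus less than $\lambda-\delta$.

If $a=(n,i)$ with $i\ne j_n^*$, then $\D_a$ vanishes at $j^*$. Hence $|g_a|<\lambda-\delta$, and $a$ is inactive. So $\W=\pm\sigma\mathcal E_{j^*}$. The residual bound forces the sign of $\B_{j^*}$ and gives
\[
|2h\sigma-(\lmax-\lambda)|\le\delta .
\]
By Lemmas~\ref{lem:descent} and~\ref{lem:res}, this applies to $\Wh(\lambda)$. With $\delta=0$ it applies to every nonzero local minimizer, since such a point has $\res=0$ and $\Gamma=J(0)-q(\W)$. Zero is not a local minimizer when $\lambda<\lmax$, and a global minimizer exists. This proves the claims on $[\lambda_1,\lmax)$.

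For small $\delta$, the energy at $\lambda_1$ is at most $J(0)-(\eta^2-\delta^2)/(4h)\le J(0)-\eta^2/(8h)$. All later iterates therefore satisfy $\lmax\|\W\|_1\ge J(0)-J(\W)\ge\eta^2/(8h)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Part (a).} The residual bound is in Lemma~\ref{lem:res}. For the second claim, apply (S4) on the compact set $\{(p,\lambda,t):\res(p,\lambda)\le t\le1\}$. Take $f_1=t$, and let $f_2$ be the distance from $(p,\lambda)$ to the nonempty set $\{\res=0\}$.

\textbf{Part (b).} The upper bound follows from Lemmas~\ref{lem:descent} and~\ref{lem:total}. By Lemma~\ref{lem:res}, there are at least $\lambda_0/(2\delta)$ slides. Each slide but the last is followed by a step, and $T$ also counts the initial step.

\textbf{Part (c).} Lemma~\ref{lem:start} proves (i) and (ii) for $\lambda\ge\lambda_1$. For the rest we first work near a fixed pair $(\W^\circ,\lambda^\circ)$ with $\W^\circ\ne0$, $\lambda^\circ\ge0$ and zero residual. Let $\W=\Wh(\lambda)$, suppose that $(\W,\lambda)$ lies in a small neighborhood of this pair, and let $\delta$ be small. In Steps 1--4 the constants may depend on the pair.

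\emph{Step 1: projection onto an arc of coordinate-wise minima.} Choose a chart containing $\W^\circ$. Let $S$ be its set of active free coordinates, and let $S'$ consist of $S$ and the inactive coordinates with $|g_a|=\lambda^\circ$. Choose $\mathbf s$ to agree with the signs of the active coordinates and to satisfy $g_a+\lambda^\circ s_a=0$ on $S'$.

Then $\bz_{S'}=0$ at the pair, so regularity gives $|S'|\le|S|+1$. If $\lambda^\circ=0$, then $S'$ contains all free coordinates, and regularity gives $S'=S$ with $\partial\bz_S/\partial\bu_S$ invertible.

Near the pair, free coordinates outside $S'$ have $|g_a|\le\lambda-c$. Since $\res(\W,\lambda)\le\delta$, they are inactive in $\W$. If $S'=S\cup\{b\}$, then $s_bu_b\ge0$, because the opposite sign would give a residual close to $2\lambda^\circ>0$. Thus \eqref{eq:z} applies and gives $\|\bz_S\|\le C\delta$. It also gives $|z_b|\le C\delta$ if $u_b\ne0$, and $s_bz_b\ge-C\delta$ if $u_b=0$. There are two cases.
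\begin{itemize}
\item If $S'=S$, regularity lets us complete $\bz_S$ to local analytic coordinates $(\bz_S,t)$ on the space of $(\bu_S,\lambda)$, centered at the pair. We take $t=\lambda$ if $\lambda^\circ=0$. Consider the arcs $\{\bz_S=0,\ t=\tau\}$ and $\{\bz_S=0,\ t=-\tau\}$ for $\tau\ge0$, omitting the second if $\lambda^\circ=0$. Project $(\W,\lambda)$ by replacing $\bz_S$ with $0$.
\item If $S'=S\cup\{b\}$, regularity makes $(\bz_S,z_b,u_b)$ local analytic coordinates on the space of $(\bu_{S'},\lambda)$. Consider the arcs $\{\bz_S=0,\ z_b=0,\ s_bu_b=\tau\}$ and $\{\bz_S=0,\ u_b=0,\ s_bz_b=\tau\}$ for $\tau\ge0$. If $u_b\ne0$, project to the first arc with $\tau=|u_b|$. Otherwise project to the second with $\tau=(s_bz_b)_+$.
\end{itemize}
Write the arc used as $(\V(\tau),\mu(\tau))$ for $0\le\tau\le\tau_0$, with $\tau_0\le1$ small. The projection preserves signs and moves $(\W,\lambda)$ by at most $C\delta$.

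On the arc, the optimality conditions hold for all free coordinates. They also hold for the non-free ones, because $\sum_iw_i^{(n)}(g_{(n,i)}+\mu\sgn w_i^{(n)})$ does not depend on $n$ and vanishes for $n=1$. So the arc consists of coordinate-wise minima, which proves (i) in the neighborhood.

\emph{Step 2: a lower bound on the eigenvalues.} For $\tau>0$, the set $A\in\{S,S'\}$ of active free coordinates is constant along the arc, and all inactive coordinates have $|g_a|<\mu$. Let $\mathbf K(\tau)=\nabla^2_{\bu_A}F$ and $\mathbf f(\tau)=\partial_\lambda\bz_A$ on the arc. By regularity, the matrix $[\mathbf K,\mathbf f]$ has full row rank at $\tau=0$, and hence on $[0,\tau_0]$ for small $\tau_0$. So every eigenvalue $\kappa$ of $\mathbf K$, with unit eigenvector $\mathbf n$, satisfies
\[
\kappa^2+(\mathbf n^{\rm T}\mathbf f)^2\ge c .
\]
Differentiating $\bz_A=0$ along the arc gives $\mathbf K\dot\bu_A+\mathbf f\dot\mu=0$, so $|\mathbf n^{\rm T}\mathbf f|\,|\dot\mu|\le C|\kappa|$. Multiplying the display by $\dot\mu^2$ now yields $|\dot\mu|\le C|\kappa|$.

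Assume from here on that $|\lambda-\lambda^\circ|\ge C_0\delta$ for a large constant $C_0$. Since $|\mu(\tau)-\lambda|\le C\delta$ at the projected point, $\mu$ is not constant on this arc. By analyticity, after $\tau_0$ has been chosen small, there is an integer $k\ge1$ such that on $(0,\tau_0]$
\begin{equation}\label{eq:order}
|\mu(\tau)-\lambda^\circ|\asymp\tau^k,\qquad|\dot\mu(\tau)|\asymp\tau^{k-1},\qquad|\kappa|\ge c\,\tau^{k-1}\ \text{ for every eigenvalue of }\mathbf K(\tau).
\end{equation}
At the projected point, $\tau^k\asymp|\lambda-\lambda^\circ|$. In particular $\tau\ge\tau^k\ge cC_0\delta\ge\delta$. The constants here do not depend on $C_0$ once it is large.

\emph{Step 3: the arc consists of strict local minimizers.} The slide that recorded $\W$ began at some $\bar\lambda\in[\lambda,\lambda+2\delta]$, where $\mathbf H+\mathbf P\succeq0$. The principal submatrix of $\mathbf H$ on $A$ is
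\[
\operatorname{diag}(\bu_A)\,\nabla^2_{\bu_A}F(\bu,\bar\lambda)\,\operatorname{diag}(\bu_A).
\]
Since $\xi\le\delta^2$ and $L$ is bounded, $P_{aa}\le C(\delta|u_a|+\delta^2)$. Coordinates in $S$ are bounded away from zero, and $|u_b|=\tau$ if $b\in A$. Hence $|u_a|\ge c\tau$ on $A$, and
\[
\nabla^2_{\bu_A}F(\bu,\bar\lambda)\succeq-C\Big(\frac\delta\tau+\frac{\delta^2}{\tau^2}\Big)\mathbf I\succeq-\frac{C\delta}{\tau}\,\mathbf I .
\]
This matrix differs from $\mathbf K(\tau)$ by $O(\delta)$, so $\mathbf K(\tau)\succeq-(C\delta/\tau)\mathbf I$. By \eqref{eq:order}, a negative eigenvalue would imply $\tau^k\le C\delta$, which is false for large $C_0$. Since $\mathbf K$ is nonsingular on $(0,\tau_0]$, it is positive definite on that whole interval.

Fix any point of the arc with $\tau>0$. Its inactive coordinates satisfy $|g_a|<\mu$. Applying \eqref{eq:z} on each adjacent orthant shows that, near this point,
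\[
\Gamma(\mathcal U(\bu);\mu)\ge F((\bu_A,0),\mu)+c'\sum_{a\text{ free},\,a\notin A}|u_a|
\]
for some $c'>0$. The first term has zero gradient and positive definite Hessian at the point. So the point is a strict local minimizer of \eqref{eq:problem}.

\emph{Step 4: matching the tuning parameter.} Take the neighborhood so small that projections have $\tau\le\tau_0/2$. For small $\delta$ and large $C_0$, there is then $\tau'\in(0,\tau_0]$ with $\mu(\tau')=\lambda$. By \eqref{eq:order}, $\tau'\asymp\tau$ and $|\tau-\tau'|\le C\delta\tau^{1-k}$. Thus $\W^*=\V(\tau')$ is a strict local minimizer at $\lambda$, has the signs of $\W$, and satisfies
\[
\|\W-\W^*\|_1\le C\delta\,|\lambda-\lambda^\circ|^{-(1-1/k)} .
\]

\emph{Step 5: compactness.} By Lemmas~\ref{lem:descent} and~\ref{lem:start}, the pairs $(\Wh(\lambda),\lambda)$ with $\lambda\le\lambda_1$ lie in a fixed compact set of unit-rank pairs with $c\le\|\W\|_1\le\bar\sigma$ and $0\le\lambda\le\lambda_1$. The zeros of $\res$ in this set form a compact set. Cover them by finitely many of the open neighborhoods above. Outside their union, the lower semicontinuous function $\res$ has a positive lower bound. So for small $\delta$, each pair $(\Wh(\lambda),\lambda)$ with $\lambda\le\lambda_1$ lies in one of the neighborhoods.

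Let $\Lambda$ consist of $\lmax$ and the finitely many values $\lambda^\circ$, and let $\gamma$ be the largest of $0$ and the exponents $1-1/k$. This proves (i) and (ii).

The integrand in \eqref{eq:L1} is at most $2\bar\sigma$, because a global minimizer has norm at most $\bar\sigma$. The values of $\lambda$ not covered by (ii) have measure at most $C\delta$. On the others, the bound in (ii) integrates to $C\delta$ because $\gamma<1$. This proves \eqref{eq:L1}.

The condition $\mathbf H+\mathbf P\succeq0$ was used only in Step~3. Omitting that step proves the last sentence of the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}

Let $\mathbf c_1,\mathbf c_2\in\mathbb R^3$ be the columns of $\W$. We choose the data so that
\[
\frac{J(\W)-J(0)}{2h}=\tfrac12\mathbf c_1^{\rm T}\mathbf Q\mathbf c_1+\tfrac12\|\mathbf c_2\|_2^2-(1.7,0.8,0.8)\,\mathbf c_1-(0.7,0,0)\,\mathbf c_2,\qquad
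\mathbf Q=\begin{pmatrix}1&0.1&0.1\\0.1&1&-0.9\\0.1&-0.9&1\end{pmatrix}.
\]
The least eigenvalue of $\mathbf Q$ is $(1.1-\sqrt{0.89})/2>1/21=\alpha/h$. So $h\operatorname{diag}(\mathbf Q,\mathbf I)-\alpha\mathbf I$ is positive definite with unit diagonal. It is therefore the correlation matrix of six standardized vectors in $\mathbb R^7$, and a suitable $\mathbf y$ in their span gives the linear term.

Dividing $J$, $\lambda$ and $\xi$ by $2h$ does not change the iterates. We do so, after which $\xi<\epsilon^2/4$. Take $\epsilon=1/(k-0.9)$ with integers $k\to\infty$.

Name the five coordinates $\mathrm r1,\mathrm r2,\mathrm r3$ (rows) and $\mathrm c1,\mathrm c2$ (columns), and put $d_a=g_a+0.7$. All factors below are nonnegative, and all $g_a$ are less than $-1/2$. By \eqref{eq:quad}, the forward rule increases a coordinate that minimizes $d_a+\epsilon q(\D_a)$. It replaces $\lambda$ by the smaller of $\lambda$ and
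\begin{equation}\label{eq:candidate}
0.7-d_a-\epsilon q(\D_a)-\xi/\epsilon .
\end{equation}
The backward rule proposes an active coordinate that maximizes $d_a-\epsilon q(\D_a)$. A proposal that undoes the preceding forward step, or the initial step, is always rejected.

At $\W=(x,p_2,p_3)^{\rm T}(1,0)$, with $\zeta=p_2+p_3$, we have
\begin{equation}\label{eq:deficits}
d_{\mathrm r1}=x-1+0.1\zeta,\qquad d_{\mathrm r2}=0.1(x-1)+p_2-0.9p_3,\qquad d_{\mathrm c2}=\frac{0.7\zeta}{x+\zeta}.
\end{equation}
The formula for $d_{\mathrm r3}$ is symmetric, and $d_{\mathrm c1}$ is the average of the three row values with weights proportional to $(x,p_2,p_3)$. All $q(\D_a)$ equal $1/2+O(\zeta)$.

\emph{Phase 1.} While $\zeta=0$ and $x<1$, the forward rule increases $x$, and every backward proposal undoes the last step. So the algorithm reaches $x=k\epsilon=1+0.9\epsilon$.

\emph{Phase 2.} During the next four steps, $q(\D_a)=1/2+O(\epsilon)$. Up to $O(\epsilon^2)$, we have $d_{\mathrm c1}=d_{\mathrm r1}$, and an entry $\W_{12}=O(\epsilon)$ adds $0.7\W_{12}$ to $d_{\mathrm r2}$ and $d_{\mathrm r3}$ and adds $\W_{12}$ to $d_{\mathrm c2}$. Up to exchanging rows 2 and 3, the run is as follows. The table shows $d_a/\epsilon$ up to $O(\epsilon)$.
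\[
\begin{array}{cccc|l|l}
\mathrm r1,\mathrm c1&\mathrm r2&\mathrm r3&\mathrm c2&\text{backward proposal}&\text{step taken}\\\hline
0.9&0.09&0.09&0&\text{undoes the last step}&\text{forward on }\mathrm c2\\
0.9&0.79&0.79&1&\text{undoes the last step}&\text{forward on }\mathrm r2\\
1&1.79&-0.11&1.7&\text{undoes the last step}&\text{forward on }\mathrm r3\\
1.1&0.89&0.89&2.4&\mathrm c2&\text{backward on }\mathrm c2
\end{array}
\]
In the last line, \eqref{eq:candidate} gives $\lambda=0.7-1.29\epsilon-\xi/\epsilon+O(\epsilon^2)$. The two row steps have rescaled $\sigma w_{\mathrm c2}$ to $\epsilon(1+3.9\epsilon)/(1+1.9\epsilon)>\epsilon$. The backward move therefore changes $\Gamma$ by $-0.61\epsilon^2+\xi+O(\epsilon^3)<-\xi$, and it is accepted. It leaves
\[
\sigma w_{\mathrm c2}=\frac{2\epsilon^2}{1+1.9\epsilon}>0,\qquad\sigma\bw^{(1)}=(x,p_2,p_3),\quad x=1+0.9\epsilon+O(\epsilon^2),\quad p_2=p_3=\epsilon+O(\epsilon^2).
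\]

\emph{Phase 3.} We show by induction that, while $\zeta\le0.2$, each step adds $\epsilon$ to a smallest one of $p_2,p_3$. Such steps leave $x$ and $\bw^{(2)}$ unchanged. So $\mathrm c2$ stays active with $\sigma w_{\mathrm c2}=O(\epsilon^2)$, and \eqref{eq:deficits} holds up to $O(\epsilon^2)$. Also $|p_2-p_3|\in\{0,\epsilon\}$ and $\zeta\ge2\epsilon+|p_2-p_3|-O(\epsilon^2)$.

The terms $\epsilon q(\D_a)$ differ from each other by $O(\epsilon\zeta)$. Up to errors of that order,
\begin{align*}
d_{\mathrm r1}&=0.9\epsilon+0.1\zeta\le0.55\zeta,\\
d_{\mathrm r2},\,d_{\mathrm r3}&=0.09\epsilon+0.05\zeta\pm0.95(p_2-p_3)\le0.4\zeta,\\
d_{\mathrm c2}&=0.7\zeta/(1+\zeta)\ge0.58\zeta .
\end{align*}
Since $d_{\mathrm c1}$ is an average of the row values, the backward proposal is always $\mathrm c2$. That move raises $J$. It also overshoots zero and raises $\|\W\|_1$, so it is rejected.

For the forward rule, $\min\{d_{\mathrm r2},d_{\mathrm r3}\}$ is below $d_{\mathrm r1}$ and $d_{\mathrm c2}$ by at least $0.05\zeta$, up to the same errors. It is below $d_{\mathrm c1}$ by at least $0.04\zeta$, because row 1 has weight greater than $0.8$. This completes the induction.

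At successive states with $p_2=p_3$, the value \eqref{eq:candidate} falls by $0.1\epsilon+O(\epsilon^2)$, and it is larger at the states in between. After boundedly many steps, every state with $p_2=p_3$ therefore has $\lambda_{t+1}<\lambda_t$. Take the last such state with $\zeta\le0.2$. As $\epsilon\to0$,
\[
\W_t\to(1,0.1,0.1)^{\rm T}(1,0),\qquad\lambda_t\to0.69 .
\]
At the limit, \eqref{eq:deficits} gives $g_{\mathrm r1}=-0.68$ and $g_{\mathrm r2}=-0.69$. Both coordinates are positive, so a coordinate-wise minimum would require $g_{\mathrm r1}=g_{\mathrm r2}=-\lambda$. This fails for every $\lambda$. \qed

\end{document}
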